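# Auditing a Forged Database Through the Plant: Tight Regret Bounds for LQ Adaptive Control Under Stealthy Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a learning-based linear quadratic controller can notice that its database is being forged when its only genuine observation is the current state. The attacker may rewrite every stored record, at every step and by any amount. The controller has a clock and fresh random coins, but no trusted memory, no secret key and no initial stabilizing gain. We measure the regret accumulated before the controller raises an alarm, subject to a fixed false-alarm probability. We first show that controllers whose exploration dies out suffer linear regret, whatever consistency test they apply. We then construct a controller that audits its database by storing short tamper-evident messages in the plant state. Its regret is $O(\sqrt{T\log T})$ under every attack, and we prove that this rate is optimal, including the logarithm.

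## 1 Introduction

A learning-based controller depends on its stored history as well as on its sensors. When that history is kept in a remote repository, an intruder can degrade the closed loop without touching the plant. Chekan and Langbort [1] introduced this *database attack* for the adaptive linear quadratic (LQ) controller of [2]. They assume a known bound $\Lambda$ on the size of the edits and enlarge the confidence sets accordingly. Their regret bound is $\sqrt T$ times a polynomial in $\Lambda$ and the number of attacks, so it is superlinear when attacks persist.

The bound $\Lambda$ is motivated in [1] by the remark that large edits would be spotted, because they would conflict with the true state seen by the controller. The same paper argues that a controller which needs a database has little memory of its own. These two remarks raise a question. *Can a controller that remembers nothing, and sees only the current state, detect every forgery that would harm it?*

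Comparing the database with the current state is not enough, since the attacker sees that state and can invent a plausible past for it. Running an experiment seems no better, since the attacker can rewrite the record of the experiment once its outcome is known. We show that the answer is nevertheless positive. The least achievable worst-case regret before an alarm is

$$\Theta\big(\sqrt{T\log T}\big).$$

The optimal rate without attacks is $\sqrt T$ [3,4], so complete distrust of the database costs a factor $\sqrt{\log T}$. The setting has two main features.

- **The attack is unrestricted, and must be either detected or harmless.** Poisoning can destabilize data-driven designs [5] and preserve anomaly scores [6]. Shinohara, Sandberg and Johansson [7] show that it cannot be detected from the data set alone. Their remedy uses protected records and clean online data that the controller retains. The "detected or harmless" criterion comes from watermarking against sensor attacks [8,9], where the defender remembers a secret excitation. Unlike the bound of [1], our guarantee ends at the alarm. In exchange, it needs no limit on the size or number of edits.

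- **The controller keeps nothing between steps.** Even classical memory checkers [10] assume a small reliable memory. Here the plant takes its place. Signalling through a plant goes back to [11,12], and our protection of the signal against unknown shifts is in the spirit of algebraic manipulation detection codes [13]. The added difficulty is that the model needed to write the signal is supplied by the attacker. To our knowledge, no earlier result gives a sublinear guarantee in this setting.

Section 2 reviews the required facts about LQ regret. Section 3 defines the attack model and proves the lower bounds. Section 4 presents the auditing controller and its analysis. Two technical proofs are deferred to the Appendix.

## 2 A review of regret in LQ control

Consider the plant and stage cost

$$x_{t+1}=A_*x_t+B_*u_t+\omega_{t+1},\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $x_0=0$ and known $Q,R\succ0$. Write $z_t=(x_t,u_t)$.

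**Assumption 1.** $\Theta_*=(A_*,B_*)$ lies in a known compact set $S$ of controllable pairs.

**Assumption 2.** The $\omega_t$ are independent $\mathcal N(0,I)$ vectors.

We write $\|\cdot\|$ for the Euclidean or operator norm, $|\cdot|$ for the largest absolute entry, and $\|x\|_P^2=x^\top Px$. Positive constants $c,C$ may change from line to line. They depend only on $S,Q,R$ and the false-alarm level $\delta$ introduced below. The horizon $T$ is known and sufficiently large.

For $\Theta=(A,B)\in S$, let $P$ be the Riccati solution, $K$ the optimal gain and $L=A+BK$. Then

$$P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0.\tag{2}$$

These matrices are analytic in $\Theta$ [14], hence Lipschitz on $S$. By (2), $\|Lx\|_P\le\beta\|x\|_P$ for some $\beta<1$, uniformly on $S$. The optimal average cost is $J_*=\operatorname{Tr}P(\Theta_*)$.

For causal inputs and a stopping time $\tau\le T$, define the regret and the *deviation energy*

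$$R_T=\mathbb E\sum_{t<\tau}(c_t-J_*),\qquad \mathcal D=\mathbb E\sum_{t<\tau}\|u_t-K(\Theta_*)x_t\|^2.\tag{3}$$

**Lemma 1.** We have $c\mathcal D-C\log T\le R_T\le C\mathcal D$. Moreover, for every set $I$ of times,

$$\mathbb E\sum_{t\in I}\big(\|x_t\|^21_{t\le\tau}+\|u_t\|^21_{t<\tau}\big)\le C(\#I+\mathcal D).$$

*Proof.* Evaluate all matrices at $\Theta_*$ and put $d_t=(u_t-Kx_t)1_{t<\tau}$. Since $\|d_t\|^2\le Cc_t$, we may assume $\mathcal D<\infty$. For $t\le\tau$ write $x_t=x_t^\circ+y_t$, where $x^\circ_{t+1}=Lx^\circ_t+\omega_{t+1}$ and $y_{t+1}=Ly_t+Bd_t$ both start at zero. Stability gives

$$\mathbb E\|x_t^\circ\|^2\le C,\qquad \mathbb E\max_{t\le T}\|x^\circ_t\|^2\le C\log T,\qquad \sum_t\|y_t\|^2\le C\sum_t\|d_t\|^2.$$

This proves the second claim. With $H=R+B^\top PB$, (2) yields

$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2-\|x\|_P^2=\|u-Kx\|_H^2.$$

Summing along the trajectory gives $R_T=\mathbb E\sum\|d_t\|_H^2-\mathbb E\|x_\tau\|_P^2\le C\mathcal D$. Summing along $(y_t,Ky_t+d_t)$ gives

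$$\sum\|d_t\|_H^2-\|y_\tau\|_P^2=\sum_{t<\tau}\big(\|y_t\|_Q^2+\|Ky_t+d_t\|_R^2\big)\ge c\sum\|d_t\|^2.$$

The lower bound follows from $\|x_\tau\|_P^2\le(1+\theta)\|y_\tau\|_P^2+(1+\theta^{-1})\|x_\tau^\circ\|_P^2$ with $\theta$ small. ∎

## 3 Stealthy Database Attacks and Performance Degradation

The true database at time $t$ is $Z_t=(z_0,\dots,z_{t-1})$. Each step proceeds as follows.

1. The attacker presents an arbitrary list $\bar Z_t$ in place of $Z_t$. It knows the plant, the controller's program and the entire past, including $x_t$ and all earlier coins. It does not know future noise or coins.
2. From $(t,x_t,\bar Z_t)$ and fresh coins, the controller either produces $u_t$ or raises an alarm. It carries nothing to the next step.

Let $\tau$ be the time of the alarm, with $\tau=T$ if there is none. Fix $\delta\in(0,1)$. A controller is *admissible* if, without attack, $\mathbb P(\tau<T)\le\delta$ for every $\Theta_*\in S$. We study

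$$R_T^*=\inf_{\text{admissible controllers}}\ \sup_{\Theta_*\in S}\ \sup_{\text{attacks}}R_T.\tag{4}$$

The attacker of [1] edits only stored states, so our upper bound covers it. The lower bounds also edit stored inputs, since an incorruptible input log would itself be a trusted memory.

### 3.1 Forgeries consistent with the current state

For the rest of Section 3, assume that $S$ has nonempty interior. Fix an interior point $\Theta_0=(A,B)$ with $A\ne0$, and let $P,K,L$ be its matrices. By (2), $A=(I+BR^{-1}B^\top P)L$, so $L\neq0$. Choose $\Delta$ with $\|\Delta\|=1$ and $\Delta^\top PL\ne0$. As in [3], put

$$\Theta_\epsilon=(A_\epsilon,B_\epsilon)=(A-\epsilon\Delta K,\ B+\epsilon\Delta).$$

With $v_t=u_t-Kx_t$, this plant obeys

$$x_{t+1}=Lx_t+(B+\epsilon\Delta)v_t+\omega_{t+1}.\tag{5}$$

For $0\le\epsilon\le\epsilon_0$, with $\epsilon_0\le1$ a small constant, we have $\Theta_\epsilon\in S$ and

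$$\|K(\Theta_\epsilon)-K\|\ge c\epsilon.\tag{6}$$

Indeed, let $P'$ solve the Lyapunov equation in (2) for the plant $\Theta_\epsilon$ and a gain $K'$. The expression $RK'+B_\epsilon^\top P'(A_\epsilon+B_\epsilon K')$ is smooth in $(\epsilon,K')$ near $(0,K)$. It vanishes at $K'=K(\Theta_\epsilon)$ and equals $\epsilon\Delta^\top PL$ at $K'=K$.

Fix an admissible controller, and call its unattacked run on $\Theta_0$ the *reference run*. To *forge* at time $t$ is to draw $\bar Z_t$ from the conditional law of $Z_t$, in the reference run, given $\tau\ge t$ and the observed value of $x_t$. The controller's decision then follows a Markov kernel $\pi_t(\cdot\mid x_t)$. By induction on $t$, the Markov chain driven by these kernels on $\Theta_0$ has the same one-time laws of state and decision as the reference run. This is the Derman–Strauch construction [15].

Let $\nu$ be the uniform law on the unit ball $\mathbb B$. We repeatedly use the following consequence of Gaussian noise.

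> **(D)** Given the past up to $u_{t-1}$, the law of $x_t$ restricted to $\mathbb B$ is at most $C\nu$. If $\|z_{t-1}\|\le r$, it is at least $c_r\nu$, where $c_r>0$.

Given a set $\mathcal G\subset\{1,\dots,T-1\}$, a *renewal* is a time $t\in\mathcal G$ with $x_t\in\mathbb B$. An *excursion* consists of the decisions from one renewal up to, but excluding, the next. It also ends at an alarm or at the horizon.

Let $\mathbb P^s_\epsilon$ be the law of an excursion of the chain on $\Theta_\epsilon$ started from $x_s\sim\nu$. Let $\mathcal A$ be the event that it ends in an alarm. Let $\mathcal E=\sum\|v_t\|^2$ over the excursion, with $v_t=0$ at an alarm.

Suppose that the reference run satisfies, for constants $r$ and $c$,

$$\mathbb P(\tau\ge t,\ \|z_{t-1}\|\le r)\ge c\qquad(t\in\mathcal G).\tag{7}$$

Let $\mathcal D_0$ be its deviation energy. Since excursions are disjoint, (D) gives

$$\sum_{s\in\mathcal G}\mathbb P_0^s(\mathcal A)\le C,\qquad\sum_{s\in\mathcal G}\mathbb E^s_0\mathcal E\le C\mathcal D_0.\tag{8}$$

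By (5), up to any stopping time,

$$\frac{d\mathbb P^s_\epsilon}{d\mathbb P^s_0}=e^{Y-V/2},\qquad Y=\epsilon\sum(x_{t+1}-Lx_t-Bv_t)^\top\Delta v_t,\qquad V=\epsilon^2\sum\|\Delta v_t\|^2.\tag{9}$$

The next lemma turns a scarcity of alarms into regret.

**Lemma 2.** There is a constant $\theta>0$ with the following property. Let $I$ be an interval of times, at least half of which lie in $\mathcal G$. Suppose that

$$\sum_{s\in I\cap\mathcal G}\mathbb P^s_\epsilon(\mathcal A)\le\theta,\qquad \mathbb E_0^s\|v_s\|^2\le\theta\epsilon^2\quad(s\in I\cap\mathcal G).$$

Then some attack on $\Theta_\epsilon$ has $\mathcal D\ge c\epsilon^2\#I$.

*Proof.* Leave the database intact until the first renewal in $I$, and forge from then on. An alarm before forging starts has probability at most $\delta$. By (D), an alarm in an excursion starting in $I$ has probability at most $C\theta$. For small $\theta$, therefore, $\mathbb P(\tau\ge t)\ge(1-\delta)/2$ throughout $I$.

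We may assume $\mathcal D\le\#I$. Lemma 1 and Markov's inequality then give, for a large constant $r'$,

$$\sum_{t\in I\cap\mathcal G}\mathbb P(\tau\ge t,\ \|z_{t-1}\|\le r')\ge c\,\#I.$$

At these times the decision follows $\pi_t$ whenever $x_t\in\mathbb B$. For $x\sim\nu$, this decision is an alarm with probability at most $\theta$. Put $K'=K(\Theta_\epsilon)$. Since $\nu$ has covariance $I/(n+2)$, (6) gives, for small $\theta$,

$$\mathbb E\big[\|u-K'x\|^2;\text{ no alarm}\big]\ge\tfrac12\|K'-K\|^2\Big(\frac1{n+2}-\theta\Big)-\theta\epsilon^2\ge c\epsilon^2.$$

Apply the lower bound in (D) and sum over $t$. ∎

### 3.2 Lower bounds

We first treat controllers whose inputs approach the optimal ones, as in certainty equivalence with decaying exploration. The detector may be any test of the database against the current state.

**Proposition 3.** Suppose that, with probability at least $1/2$, the reference run has no alarm and satisfies $\|v_t\|\le1/\log T$ for all $t\ge T/2$. Then some plant and attack give $R_T\ge cT$.

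*Proof.* By Lemma 1 we may assume $\mathcal D_0\le T$. In the reference run and during forging, count any input with $t\ge T/2$ and $\|v_t\|>1/\log T$ as an alarm. Stopping earlier only decreases $\mathcal D$, so Lemma 2 still applies.

Let $\mathcal G$ consist of all times in $[3T/4,T)$. Lemma 1 bounds the second moment of the state at time $\lceil T/2\rceil$ by $CT$. Stability of (5) then gives $\mathbb E[\|z_{t-1}\|^2;\tau\ge t]\le C$ on $\mathcal G$. Hence (7) and (8) hold.

During an excursion, the state stays within $1/2$ of the process $x^\circ_{t+1}=Lx_t^\circ+\omega_{t+1}$ with the same starting point. This stable Gaussian autoregression is geometrically ergodic. It enters $\frac12\mathbb B$ within $C\log T$ steps, except with probability $T^{-2}$.

Over those steps $V\le C\epsilon^2/\log T$. Under $\mathbb P^s_\epsilon$, the sum $Y-V$ has centered, conditionally Gaussian increments with total conditional variance $V$. For a small constant $\epsilon$, the ratio (9) therefore exceeds $e$ with probability at most $T^{-2}$. Thus

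$$\mathbb P^s_\epsilon(\mathcal A)\le e\,\mathbb P^s_0(\mathcal A)+2T^{-2}.$$

By (8), some interval in $\mathcal G$ of length at least $cT$ satisfies the hypotheses of Lemma 2. Lemma 1 completes the proof. ∎

For general controllers we need a sharper comparison. The square in its last term means that low-energy excursions contribute little to detection.

**Lemma 4.** $\mathbb P^s_\epsilon(\mathcal A)\le C\,\mathbb P^s_0(\mathcal A)+C\,\mathbb E^s_0\min\{1,\epsilon^4\mathcal E^2\}$.

*Proof.* Cut the excursion at the first decision that takes its accumulated energy above $\epsilon^{-2}$, before the resulting transition. Then $V\le\min\{1,\epsilon^2\mathcal E\}$ in (9). Under $\mathbb P_0^s$ we have $\mathbb E[e^{-V/2}\cosh Y]=1$ and $\mathbb EY^2=\mathbb EV$.

Put $h=\cosh Y-1-Y^2/2$, which is integrable and at least $Y^4/24$. Since $V\le1$,

$$e^{-V/2}\cosh Y\ge h/2+(1-V/2)(1+Y^2/2).$$

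Taking expectations gives

$$\mathbb Eh\le\tfrac12\mathbb E[Y^2V]\le\mathbb E[Y^4/48+3V^2]\le\tfrac12\mathbb Eh+3\,\mathbb EV^2.$$

Hence $\mathbb Eh\le6\,\mathbb EV^2$.

Let $F\supset\mathcal A$ be the event that the excursion is cut or ends in an alarm. Since $e^Y\le e+Ch$, (9) gives $\mathbb P_\epsilon^s(F)\le e\,\mathbb P_0^s(F)+C\,\mathbb E_0^sV^2$. Finally, $\mathbb P_0^s(F)\le\mathbb P_0^s(\mathcal A)+\mathbb P_0^s(\epsilon^2\mathcal E>1)$. ∎

**Theorem 5.** If $S$ has nonempty interior, then $R_T^*\ge c\sqrt{T\log T}$.

*Proof.* Let $G$ be the larger of $\sqrt T$ and the controller's worst-case $\mathcal D$. By Lemma 1 it suffices to prove $G\ge c\sqrt{T\log T}$, so assume $G\le\sqrt{T\log T}$.

Let $\mathcal G$ contain the times at which the reference run satisfies

$$\mathbb E[\|z_{t-1}\|^2;\tau\ge t]\le C',\qquad \mathbb E[\|v_t\|^2;\tau>t]\le20G/T.$$

For a large constant $C'$, Lemma 1 shows that at most $T/10$ times are excluded. Condition (7) holds by admissibility and Markov's inequality. By (D), $\mathbb E_0^s\|v_s\|^2\le CG/T$ on $\mathcal G$.

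Let $\epsilon$ range over the powers of two in $[T^{-1/8},\epsilon_0]$. There are at least $c\log T$ of them. Summing two geometric series gives

$$\sum_\epsilon\epsilon^{-2}\min\{1,\epsilon^4\mathcal E^2\}\le C\mathcal E.$$

By (8) and Lemma 4, one of these values satisfies

$$\sum_{s\in\mathcal G}\mathbb P_\epsilon^s(\mathcal A)\le C+\frac{C\epsilon^2G}{\log T}\le\frac{C\epsilon^2G}{\log T}.$$

Divide the horizon into intervals of length $w=\lfloor c'T\log T/(\epsilon^2G)\rfloor$, noting that $1\le w=o(T)$. At least $T/(2w)$ of them have half or more of their times in $\mathcal G$. For small $c'$, one of these satisfies the first hypothesis of Lemma 2. It also satisfies the second, because $G/T=o(\epsilon^2)$. Therefore $G\ge c\epsilon^2w\ge cT\log T/G$. ∎

## 4 Self-Auditing Algorithm

The proof of Theorem 5 shows that each of about $\log T$ error scales needs its own experiments. We now construct them.

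The state space is divided into cubes with public labels, many of which mean "alarm". Occasionally the controller applies a large random input, called a *kick*, and lets the plant evolve under a fixed gain. It chooses the kick so that, if the database is accurate, the labels visited carry a chosen message. A large model error sends the state to unrelated labels. A small error leaves the message intact, and the message contains a forecast against which the state can be checked.

Throughout this section $G=\sqrt{T\log T}$ and $\ell=n+1$. The set $S$ need not have interior points.

### 4.1 Estimates and probes

A *probe* is a pair $p=(F,f)\in\mathbb R^{m\times n}\times\mathbb R^m$. It turns $\Theta$ into the single-input model $\phi_p(\Theta)=(A+BF,Bf)$. For such a model $\phi=(M,g)$, define

$$\chi(\phi)=\big|\det[Mg,\dots,M^ng]\big|,\qquad y_j(\phi,x,\alpha)=M^jx+\alpha M^{j-1}g.$$

Thus $y_j$ is the noiseless state $j$ steps after the input $Fx+\alpha f$, if the feedback $u=Fx$ is used afterwards.

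Put $t_0=m\ell$. Let $U_0,\dots,U_{t_0-1}$ be the input sequence that applies the $m$ coordinate vectors at times $0,\ell,\dots,(m-1)\ell$ and is zero otherwise. Let $X_s(\Theta)$ be its noiseless response from the origin.

**Lemma 6.**

(a) For $\Theta,\Theta'\in S$, we have $|\Theta-\Theta'|\le C\max_{s\le t_0}|X_s(\Theta)-X_s(\Theta')|$.

(b) There are a finite set $\mathcal P$ of probes and $c_0>0$ such that, for all $\Theta,\Theta'\in S$, some $p\in\mathcal P$ satisfies

$$\chi(\phi_p(\Theta))\ge2c_0,\qquad\chi(\phi_p(\Theta'))\ge2c_0,\qquad|\phi_p(\Theta)-\phi_p(\Theta')|\ge c_0|\Theta-\Theta'|.$$

(c) Call $\phi$ *bounded* if $|\phi|\le1+\max_{p\in\mathcal P,\Theta\in S}|\phi_p(\Theta)|$, and *regular* if also $\chi(\phi)\ge c_0$. There is $\kappa\ge2$ such that the following holds for $1\le j\le\ell$ and $\alpha\ge\kappa|x|$, with $x,\alpha$ suppressed in $y_j$. For bounded $\phi=(M,g)$ and $\psi$, and every vector $x'$,

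$$|M^jx'|\le\kappa|x'|,\qquad|y_j(\phi)|\le\kappa\alpha,\qquad|y_j(\phi)-y_j(\psi)|\le\kappa\alpha|\phi-\psi|.\tag{10}$$

For regular $\phi$ and $\psi$,

$$|M^{j-1}g|\ge\frac1\kappa,\qquad|y_j(\phi)|\ge\frac\alpha\kappa,\qquad\max_{j\le\ell}|y_j(\phi)-y_j(\psi)|\ge\frac\alpha\kappa|\phi-\psi|.\tag{11}$$

The proof is in the Appendix.

For $t<t_0$ the controller applies $u_t=\sqrt G\,U_t$. At every later step it recomputes its model from the database presented to it:

$$\hat\Theta_t\in\arg\min_{\Theta\in S}\ \max_{s\le t_0}\big|\bar x_s-\sqrt G\,X_s(\Theta)\big|.$$

Here $\bar x_t=x_t$, and ties are broken by a fixed measurable rule. Under attack, $\hat\Theta_t$ can be any point of $S$ and can change at every step.

Let $\xi_t=\kappa\sum_{j=1}^\ell|\omega_{t+j}|$. Choose $W_0=C\sqrt{\log T}$ so that the good event $E=\{\max_{t\le T}\xi_t\le W_0\}$ has probability at least $1-1/T$. Without attack, $\hat\Theta_t$ is constant in $t$, and on $E$ Lemma 6(a) gives

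$$|\hat\Theta_t-\Theta_*|\le\epsilon_*:=CW_0/\sqrt G,\qquad\text{where }\epsilon_*^2\asymp G/T.\tag{12}$$

Choose an integer $k_1$ with $2^{-k_1}\asymp\epsilon_*$, such that (12) implies $|\phi_p(\hat\Theta_t)-\phi_p(\Theta_*)|\le2^{-k_1-1}$ for all $p\in\mathcal P$.

### 4.2 Storing a message in the plant

Fix $\Gamma\ge4\kappa^2$ with $\sum_{i\ge1}\mathbb P(\xi_t>\Gamma^i)\le1/4$. Put $\gamma=1/(24\cdot3^n\ell n(n+2))$ and $W=\lceil C_WW_0\rceil$. The constant $C_W$, and the constant integer $k_0$ below, will be chosen large.

An audit has a *scale* $k\in[k_0,k_1]$ and proceeds in *rounds* $i=1,2,\dots$. Define

$$q_k=\min\{\lfloor2^{\gamma k}\rfloor,W\},\quad\sigma_k=\frac W{q_k},\quad b=\Gamma^i\sigma_k,\quad a=2^kb,\quad N=\Big\lfloor\frac a{3\kappa W}\Big\rfloor.$$

We add subscripts $k,i$ to $a,b,N$ when needed. Note that

$$\sigma_k\ge1,\qquad a/W\ge2^{k/2}\Gamma^i,\qquad\sum_k\sigma_k^2\le CW^2+k_1\le C\log T.\tag{13}$$

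The available kicks have sizes $\alpha_s=a+3\kappa Ws\in[a,2a)$, for $0\le s<N$.

Partition $\mathbb R^n$ into the cubes $W(h+[0,1)^n)$, $h\in\mathbb Z^n$. The *block* of $y$ consists of its cube and the $3^n-1$ adjacent cubes. It contains every $x$ with $|x-y|\le W$ and no $x$ with $|x-y|\ge2W$. A *labeling* assigns to each cube, for each value of $t\bmod\ell$, either FREE, ALARM, or a *tag* of the form (14) below.

A *plan* is a tuple $(t\bmod\ell,k,i,p,\psi,\tilde x)$. Here $\psi$ is a regular model with entries in $2^{-k}\mathbb Z$, and $\tilde x\in\sigma_k\mathbb Z^n$ satisfies $\kappa|\tilde x|\le a$. Its forecasts are $y_{s,j}=y_j(\psi,\tilde x,\alpha_s)$, and its intended tags are

$$\big(k,\ i,\ p,\ j,\ \varrho,\ \mu\big),\qquad\varrho=2^k\psi\bmod q_k,\qquad\mu=\lfloor y_{s,j}/\sigma_k\rfloor\bmod5q_k.\tag{14}$$

All operations are entrywise. Thus $\varrho$ records the low-order digits of the model, and $\mu$ those of the forecast. Kick $s$ is *valid* if, for each $1\le j\le\ell$, every cube in the block of $y_{s,j}$ carries the intended tag at time $t+j$.

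A state $x$ *fails* the tag (14) if $i\ge2$ and $\lfloor x/\sigma_k\rfloor-\mu$ has $|\cdot|$-distance greater than $4\kappa\Gamma^i$ from $5q_k\mathbb Z^n$. For $x$ in the block of $y_{s,j}$, this distance equals $|\lfloor x/\sigma_k\rfloor-\lfloor y_{s,j}/\sigma_k\rfloor|$.

A *response* to a plan is an array

$$x_{s,j}=y_j(\phi,\tilde x,\alpha_s)+e_j,\qquad\phi\text{ regular},\quad|e_j|\le a.$$

Kick $s$ *strays* at step $j$ if $x_{s,j}$ lies outside the block of $y_{s,j}$, while every earlier $x_{s,j'}$ lies in the block of $y_{s,j'}$ and does not fail its intended tag. A straying kick is *caught* if the cube of $x_{s,j}$ is labeled ALARM at time $t+j$. Otherwise it *escapes*.

**Lemma 7.** There is a constant $N_0$ such that, for every sufficiently large $k_0$ and uniformly in $T$ and $W$, some labeling has the following properties.

(a) Every plan has at least $N^{5/6}/2$ valid kicks.

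(b) For every plan and response, the number of valid kicks that escape exceeds the number of valid kicks that are caught by at most $N^{2/3}$.

(c) For every time, every integer $N'\ge N_0$, and all vectors with $|y|\le N'^3W$ and $|h|=3W$, some $0\le s<N'$ has the whole block of $y+sh$ labeled FREE.

The proof is in the Appendix. We fix such a labeling, which the attacker may know.

### 4.3 The controller

Choose a large constant $r_1$. Then choose $r_0\ge r_1$ such that $|L(\Theta)x|+W\le r_0W$ whenever $\Theta\in S$ and $|x|<r_1W$. Write $\hat K=K(\hat\Theta_t)$, and let $\hat B$ be the input matrix of $\hat\Theta_t$. The controller uses two subroutines.

**Launch$(k,i,p,\psi)$.** Set $\tilde x=\sigma_k\lfloor x_t/\sigma_k\rfloor$. If these data do not form a plan, raise the alarm. Otherwise draw a valid kick $s$ uniformly and propose $u_t=Fx_t+\alpha_sf$.

**Descend.** Let $\bar u$ be a multiple of the coordinate vector of a largest column of $\hat B$, scaled so that $|\hat B\bar u|=3W$. Propose $u_t=\hat Kx_t+s\bar u$. Here $0\le s<\lceil\sqrt{|x_t|/W}\rceil$ is chosen so that the block of $L(\hat\Theta_t)x_t+s\hat B\bar u$ is FREE at time $t+1$. Lemma 7(c) provides such an $s$ when $|x_t|\ge r_1W$.

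> **Algorithm 1 (one step, $t\ge t_0$).** Compute $\hat\Theta_t$. The *reading* is FREE if $t=t_0$ or $|x_t|\le r_0W$. Otherwise it is the current label of the cube containing $x_t$.
>
> 1. If the reading is ALARM, raise the alarm.
> 2. If it is FREE and $|x_t|<r_1W$, select at most one scale, giving $k$ probability $4^{-k}\|x_t\|^2/G$. If a scale is selected, draw $p\in\mathcal P$ uniformly and round the entries of $\phi_p(\hat\Theta_t)$ to the nearest multiples of $2^{-k}$, obtaining $\psi$. If $\psi$ is regular, start an audit with Launch$(k,1,p,\psi)$. If no audit starts, apply the *routine* input $u_t=\hat Kx_t$.
> 3. If it is FREE and $|x_t|\ge r_1W$, Descend.
> 4. If it is a tag $(k,i,p,j,\varrho,\mu)$:
>    - If $x_t$ fails the tag, or $(i,j)=(1,\ell)$, let $\psi$ be a nearest model to $\phi_p(\hat\Theta_t)$ with $2^k\psi\equiv\varrho\pmod{q_k}$, and Launch$(k,i+1,p,\psi)$.
>    - Otherwise propose $u_t=Fx_t$ if $j<\ell$, and Descend if $j=\ell$.
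> 5. **Fuse.** Before applying any non-routine input, raise the alarm instead with probability $\min\{1,\|z_t\|^2/(C_fG)\}$, evaluated at the proposed input.

The selection probabilities in step 2 sum to $O(W^2/G)<1$. The algorithm uses only $t$, $x_t$, the presented database and fresh coins.

The constants are chosen in this order: $\kappa,\Gamma$; then $r_1,r_0$; then $k_0,C_W$; then $C_f$. Finally $T$ is taken large. By (13), we can ensure for all scales and rounds that

$$q_k\ge8\kappa,\qquad a\ge\kappa(r_1+1)W,\qquad \frac a\kappa-2b-W>r_0W,\qquad\sum_i2N_{k,i}^{-1/6}\le\frac14.\tag{15}$$

### 4.4 Regret bound analysis

Consider a round launched at time $t$, and write $\phi=\phi_p(\Theta_*)$. As long as the feedback $u=Fx$ continues, (10) gives

$$x_{t+j}=y_j(\phi,\tilde x,\alpha_s)+e_j,\qquad|e_j|\le\kappa\sigma_k+\xi_t\le b+\xi_t.\tag{16}$$

The terms $e_j$ come from rounding and noise, and do not depend on $s$.

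Call an audit started in step 2 *incriminating* if $\phi$ is regular and its initial model satisfies $|\psi-\phi|\ge7\kappa^22^{-k}$. The following lemma shows that later changes to the database cannot reliably undo such an audit.

**Lemma 8.** Let the algorithm run without a horizon. Under any attack, an incriminating audit leads to an alarm before step 2 is executed again, with conditional probability at least $1/4$.

*Proof.* Call round $i$, launched at time $t$, *noisy* if $\xi_t>\Gamma^i$. Follow the audit until it ends, an alarm occurs, a kick strays, or a round is noisy. Let $\pi$ be the probability of an alarm before the next execution of step 2. By the choice of $\Gamma$, a noisy round occurs with probability at most $1/4$.

*Escapes.* In a followed round, condition on the history and database at its launch, and on $\omega_{t+1},\dots,\omega_{t+\ell}$. The kick is still uniform among the valid ones. If the round is not noisy, (16) is a response with $|e_j|\le2b$. By (11) and (15), all its points satisfy $|x|>r_0W$, so the controller reads their actual labels. A caught kick therefore causes an alarm in this round.

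By Lemma 7(a) and (b), the conditional probability of escaping exceeds that of being caught by at most $2N^{-1/6}$. The events of being caught in different rounds are disjoint. Hence, by (15), an escape in a followed round that is not noisy has probability at most $\pi+1/4$.

*The remaining event is empty.* Suppose that there is no alarm, no noisy round and no escape. Then no kick strays.

If the initial model satisfied $|\psi-\phi|\ge q_k2^{-k}/2$, then by (11) and (16) some state in round 1 would differ from its forecast by at least

$$\frac{\Gamma W}{2\kappa}-\frac{2\Gamma W}{q_k}\ge\frac{\Gamma W}{4\kappa}\ge2W.$$

No state fails a tag in round 1, so the kick would stray. Hence $|\psi-\phi|<q_k2^{-k}/2$.

Every later round uses a model $\psi'$ that differs from $\psi$ by integer multiples of $q_k2^{-k}$. Consequently

$$|\psi'-\phi|\ge|\psi-\phi|\ge7\kappa^22^{-k},$$

whatever the database then contains. Also $\psi'$ is regular, since there is no alarm. By (11) and (16), some step of the response differs from its forecast by at least $7\kappa b-2b\ge6\kappa b$. The kick does not stray, so a tag is failed at or before that step, and another round is launched.

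Thus every round is reached and, from round 2 on, ends with a failed tag. But no state can fail a tag once $4\kappa\Gamma^i\ge5q_k$. This is a contradiction.

We conclude that $1\le\pi+1/4+(\pi+1/4)$. ∎

**Lemma 9.** Under every attack, $\mathcal D\le C(1+C_f)G$.

*Proof.* The first $t_0$ steps contribute at most $CG$.

For a non-routine proposal with fuse probability $\lambda$, we have $(1-\lambda)\|z_t\|^2\le C_fG\lambda$. The fuse triggers at most once. The expected sum of $\|z_t\|^2$ over applied non-routine inputs is therefore at most $C_fG$. Routine steps have bounded $z_t$, so $\mathcal D$ is finite.

A routine step contributes at most $C\varepsilon_t^2\|x_t\|^2$, where $\varepsilon_t=|\hat\Theta_t-\Theta_*|$. Suppose first that $c_0\varepsilon_t<8\kappa^22^{-k_1}$. By Lemma 1 and (12), all such steps together contribute at most

$$C\epsilon_*^2(T+\mathcal D)\le CG+\mathcal D/2.$$

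Otherwise, let $k\ge k_0$ be the least integer with $c_0\varepsilon_t\ge8\kappa^22^{-k}$. Then $k\le k_1$ and $2^{-k}\ge c\varepsilon_t$. Take the probe given by Lemma 6(b) for $\Theta_*$ and $\hat\Theta_t$. For large $k_0$, the rounded model $\psi$ is regular and $|\psi-\phi|\ge7\kappa^22^{-k}$. So this execution of step 2 starts an incriminating audit with conditional probability at least

$$c\,\varepsilon_t^2\|x_t\|^2/G.$$

By Lemma 8, each incriminating audit is followed by another with conditional probability at most $3/4$. Their expected number is at most $4$. The remaining routine steps therefore contribute at most $CG$. ∎

It remains to check that an honest database rarely causes an alarm.

**Lemma 10.** For suitable constants, Algorithm 1 is admissible.

*Proof.* Consider an unattacked run on the event $E$. Put $\eta=\max\{\Gamma^2/q_{k_0},\Gamma/C_W\}$, which can be made as small as needed. We first show by induction on time that only the fuse can raise an alarm, and that

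$$|x_t|\le C\eta W/\epsilon_*\qquad(t\ge t_0),\tag{17}$$

with $C$ independent of $\eta$. At $t_0$ this follows from $|x_{t_0}|\le C\sqrt G$ and (12).

*Audits.* The initial model satisfies $|\psi-\phi|\le2^{-k}$, and the first launch is a plan by (15). Since $\hat\Theta_t$ is constant, each later round reconstructs the same $\psi$. By (10) and (16), the state differs from its forecast by at most

$$(2\kappa+1)b+\xi_t.\tag{18}$$

If $\xi_t\le b$, this is at most $3\kappa b$, and the intended tag is not failed. Hence round $i+1\ge3$ is reached only if $b_{k,i}<\xi_t\le W_0$ in round $i$. Every round that is reached therefore has

$$b\le\max\{\Gamma^2\sigma_k,\Gamma W_0\}\le\eta W.$$

For small $\eta$, (18) is at most $W$. The state thus lies in the forecast block. It has $|x|>r_0W$ by (11) and (15), so the intended tag is read. The state and its rounding have size at most $3\kappa a$. Since $\Gamma\ge3\kappa^2$, any next launch is again a plan. Finally, $a\le2^{k_1}\eta W$ gives (17) during the audit.

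*Routine and descent steps.* In a descent, $\|s\bar u\|\le C\sqrt{W|x_t|}\le C|x_t|/\sqrt{r_1}$. Put $P=P(\Theta_*)$ and $\beta'=(1+\beta)/2$. For large $r_1$ and $T$, both kinds of step satisfy

$$\|x_{t+1}\|_P\le\beta'\|x_t\|_P+C_1W_0.\tag{19}$$

Each stretch of such steps starts at $t_0$ or at the end of an audit, so (17) holds throughout it. By (12) and (17), the next state differs from its prediction under $\hat\Theta_t$ by at most $C\eta W+W_0\le W$. The next reading is therefore FREE, by the choice of $r_0$ after a routine step and by the choice of $s$ after a descent. This completes the induction.

*Energy exposed to the fuse.* By (19), the quantity $\big(\|x_t\|_P-C_1W_0/(1-\beta')\big)_+$ contracts by the factor $\beta'$ between audits. At descent steps it is at least $c\|z_t\|$. The sum of $\|z_t\|^2$ over descents before the first audit is thus at most $CG$. Likewise, an audit whose last round has amplitude $a$, together with all descents before the next audit, contributes at most $Ca^2$.

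For $i\ge2$, reaching round $i+1$ on $E$ requires $\xi_t>\Gamma^i$ at the launch of round $i$. The variable $\xi_t$ is independent of the past and has Gaussian tails. The conditional expected contribution of an audit of scale $k$, restricted to $E$, is therefore at most

$$Ca_{k,2}^2+C\sum_{i\ge2}a_{k,i+1}^2\,\mathbb P(\xi_t>\Gamma^i)\le C4^k\sigma_k^2.$$

For large $T$, Lemma 9 gives $\mathcal D\le T$. By Lemma 1, the expected number of audits of scale $k$ is then at most $C4^{-k}T/G$. Using (13), the expected energy exposed to the fuse on $E$ is at most

$$CG+\frac{CT}G\sum_k\sigma_k^2\le C_2G,$$

where $C_2$ does not depend on $C_f$. The fuse coins are independent of the noise, so the false-alarm probability is at most $1/T+C_2/C_f$. Take $C_f=2C_2/\delta$. ∎

Combining these results gives the main theorem.

**Theorem 11.** Let Assumptions 1 and 2 hold and fix $\delta\in(0,1)$. For all sufficiently large $T$, Algorithm 1 is admissible and has $R_T\le C\sqrt{T\log T}$ for every plant in $S$ and every database attack. If $S$ has nonempty interior, then

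$$c\sqrt{T\log T}\ \le\ R_T^*\ \le\ C\sqrt{T\log T}.$$

*Proof.* Lemma 10 gives admissibility, Lemmas 1 and 9 give the upper bound, and Theorem 5 gives the lower bound. ∎

Stopping at the alarm hides no larger cost in the final state. The decomposition in the proof of Lemma 1 also gives $\mathbb E\|x_\tau\|^2\le C(\log T+\mathcal D)=O(\sqrt{T\log T})$.

## 5 Conclusion

A controller with no memory and no secret can ensure that every database attack is either detected or nearly harmless. Consistency checks added to a controller with vanishing exploration do not achieve this. Occasional experiments that record their own description in the plant state do, and they attain the optimal regret $\Theta(\sqrt{T\log T})$.

The result settles the dependence on the horizon, but the construction is not yet practical. The labeling is obtained by a probabilistic argument, the constants grow rapidly with the dimension, and inputs reach order $(T\log T)^{1/4}$. Explicit labelings and the effect of input constraints remain open.

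## Appendix

### Proof of Lemma 6

(a) Let $\mathsf Z(\Theta)$ be the matrix with columns $(X_s,U_s)$, $s<t_0$. We claim that it has full row rank. Suppose $\lambda^\top X_s+\lambda'^\top U_s=0$ for all $s<t_0$. Time $0$ gives $\lambda'_1=0$. Times $1,\dots,n$ show that $\lambda$ annihilates the first column of $A^jB$ for $j<n$, and hence for all $j$ by Cayley–Hamilton. Repeating this argument for each pulse gives $\lambda'=0$ and $\lambda^\top A^jB=0$ for all $j$. Controllability gives $\lambda=0$.

By compactness, the least singular value of $\mathsf Z(\Theta)$ is bounded below on $S$. Let $\mathsf X=[X_1,\dots,X_{t_0}]$ and view $\Theta$ as the matrix $[A\ B]$. The claim follows from

$$(\Theta-\Theta')\mathsf Z(\Theta)=\mathsf X(\Theta)-\mathsf X(\Theta')-\Theta'\big(\mathsf Z(\Theta)-\mathsf Z(\Theta')\big).$$

(b) Heymann's lemma [16] states that, for controllable $(A,B)$ and $Bf\ne0$, some $F$ makes $(A+BF,Bf)$ controllable. Pole placement through the input $Bf$ then makes $A+BF$ invertible while preserving controllability. So $\chi(\phi_p(\Theta))^2$ is a nonzero polynomial in $p$.

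The map $\phi_p$ is linear in its argument, and for $|\Xi|=1$ some entry of $\phi_p(\Xi)$ is a nonzero polynomial in $p$. A product of nonzero polynomials is nonzero. Thus every triple $(\Theta,\Theta',\Xi)$ has a probe at which $\chi(\phi_p(\Theta))$, $\chi(\phi_p(\Theta'))$ and $|\phi_p(\Xi)|$ are all positive. Compactness of $S\times S\times\{|\Xi|=1\}$ gives a finite set of probes and a common lower bound $2c_0$. Take $\Xi$ proportional to $\Theta-\Theta'$.

(c) The bounds (10) follow from boundedness. For regular $\phi$, put $g_j=M^{j-1}g$. The matrices $[g_2,\dots,g_{n+1}]$ and $[g_1,\dots,g_n]$ have bounded entries, and their determinants are bounded away from zero. Hence $|g_j|\ge c$ for $j\le\ell$. Since

$$g=g_1,\qquad M=[g_2,\dots,g_{n+1}]\,[g_1,\dots,g_n]^{-1},$$

regular models also satisfy $\max_j|g_j(\phi)-g_j(\psi)|\ge c|\phi-\psi|$.

The terms involving $x$ contribute at most $C\alpha/\kappa$ to $y_j(\phi)$, and at most $C\alpha|\phi-\psi|/\kappa$ to $y_j(\phi)-y_j(\psi)$. Taking $\kappa$ large proves (11). ∎

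### Proof of Lemma 7

Label all pairs of a cube and a time residue independently. For given $k,i$ there are $n_k\le Cq_k^{n(n+2)}$ tags. Give each of them probability $1/(16k^2i^2n_k)$. Give ALARM probability $1/2$, and give FREE the remainder, which is at least $1/4$.

We use the bounded differences inequality [17]. If a function of $d$ independent variables changes by at most $\lambda$ when one variable changes, then it deviates from its mean by more than $y$ with probability at most $2\exp(-2y^2/(d\lambda^2))$.

*One plan.* By (11), the forecasts of different kicks at the same step are at least $3W$ apart, so their blocks are disjoint. Different steps have different time residues. The kicks are therefore valid independently, each with probability

$$(16k^2i^2n_k)^{-3^n\ell}\ge N^{-1/6}.$$

The inequality holds for large $k_0$. Indeed, (13) gives $k+i\le C\log N$, and the choice of $\gamma$ gives

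$$q_k^{3^n\ell n(n+2)}\le2^{k/24}\le CN^{1/12}.$$

So (a) fails for this plan with probability at most $2e^{-cN^{2/3}}$.

*One response.* Set $Y_s=1$ if kick $s$ is valid and escapes, $Y_s=-1$ if it is valid and caught, and $Y_s=0$ otherwise. Whether and where a kick strays does not depend on the labeling. The label at which it strays is not among those that determine its validity, and that label is ALARM with probability $1/2$. Hence $\mathbb EY_s=0$.

The sum $\sum_sY_s$ depends on at most $N\ell(3^n+1)$ labels. By (11), each pair of a cube and a time residue belongs to at most one forecast block and contains at most one response point. Changing its label changes the sum by at most $4$. So (b) fails for this response with probability at most $2e^{-cN^{1/3}}$.

*Counting.* By (13), $2^k\le a/\sigma_k\le CN^2$. For fixed $k,i$ there are consequently at most $N^C$ plans.

The variables $Y_s$ depend on a response only through the integer array $\lfloor x_{s,j}/\sigma_k\rfloor$, because $W/\sigma_k$ is an integer. The entries of this array are bounded by $CN^2$. For one step and one coordinate they have the form $\lfloor\lambda+\lambda's\rfloor$, with two real parameters $\lambda,\lambda'$. Such a sequence is determined by the position of $(\lambda,\lambda')$ in an arrangement of $O(N^3)$ lines, which has $O(N^6)$ faces. Hence there are at most $N^C$ arrays per plan.

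The probability that (a) or (b) fails anywhere is therefore at most

$$\sum_{k\ge k_0}\sum_{i\ge1}N_{k,i}^C\exp\big(-cN_{k,i}^{1/3}\big).$$

Since $N_{k,i}\ge c\,2^{k/2+i}$, this is less than $1/2$ for large $k_0$, uniformly in $T$ and $W$.

*Property (c).* The $N'$ blocks of the points $y+sh$ are disjoint. The probability that none is entirely FREE is at most $(1-4^{-3^n})^{N'}$. The same arrangement argument gives at most $N'^C$ possible sequences of blocks. Summing over time residues and $N'\ge N_0$ gives a failure probability below $1/2$ for large $N_0$.

A labeling with all three properties therefore exists. ∎
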